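# A short proof of the minimax bounds for density estimation on $\mathbb R$

Claude

*Autonomous unpublished manuscript*

Juditsky and Lambert-Lacroix determined, up to a logarithmic factor, the minimax $L_p$ risk of estimating a density of Hölder regularity $s$ on the real line, and showed that its order changes at $p=2+1/s$. We give a short, elementary proof of their theorem for all $1\leqslant p\leqslant\infty$, including adaptation to the unknown class. The upper bound is attained by projecting successively onto confidence intervals. Its proof compares the level sets of the error with those of the density, and it saves a logarithm at the critical exponent. One counting argument gives all the lower bounds.

*Keywords:* adaptive estimation; minimax risk; unbounded support

## 1. Introduction

We observe independent random variables $X_1,\dots,X_N$, $N\geqslant3$, drawn from an unknown density $f$ on $\mathbb R$. Nothing is assumed about the support or the tails of $f$. We only suppose that it lies in the Hölder class $\mathcal F(s,L)$ of densities satisfying

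$$[f]_s+\|f\|_\infty\leqslant L,\qquad [f]_s=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}},\qquad k=\lceil s\rceil-1 .$$

The best possible accuracy in $L_p$ is measured by the minimax risk

$$R_N^{(p)}=\inf_{\hat f}\sup_{f\in\mathcal F(s,L)}\big[\mathrm E_f\|\hat f-f\|_p^2\big]^{1/2}.$$

Throughout, $q=2+1/s$. Put

$$\varphi(T)=L^{(1-1/p)/(s+1)}\times\begin{cases}T^{-s(1-1/p)/(s+1)},&1\leqslant p\leqslant q,\\ T^{-s/(2s+1)},&q\leqslant p\leqslant\infty.\end{cases}$$

The main result of Juditsky and Lambert-Lacroix (2004, Theorems 1 and 4) states that, for large $N$,

$$c\,\varphi(N)\leqslant R_N^{(p)}\leqslant C(\ln N)^{\vartheta}\varphi(N)\quad(p<\infty),\qquad R_N^{(\infty)}\asymp\varphi(N/\ln N),\tag{1}$$

with constants depending on $s$ and $p$. Moreover, one estimator attains all these upper bounds, given only an upper limit for $s$.

We prove this in the following form. For $T\geqslant1$, set

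$$\tau=(LT^{-s})^{1/(s+1)},\qquad B=\min\big(L,L^{1/(s+1)}\big),\qquad \rho_p(T)=\begin{cases}\tau^{1-1/p},&1\leqslant p\leqslant q,\\ \tau^{1-1/q}B^{1/q-1/p},&q\leqslant p\leqslant\infty.\end{cases}\tag{2}$$

As soon as $N$ is so large that $N^{-1}\ln N\leqslant L\leqslant N$, we have

$$c\,\rho_p(N)\leqslant R_N^{(p)}\leqslant C\rho_p(N/\ln N)\quad(p<\infty),\qquad R_N^{(\infty)}\asymp\rho_\infty(N/\ln N).\tag{3}$$

The constants depend on $s$ only, and the upper bounds are again attained by one adaptive estimator.

**Remark 1.** If $L\geqslant1$ or $p\leqslant q$, then $\rho_p=\varphi$. If $L<1$ and $p>q$, then $\rho_p=L^{s(1/q-1/p)/(s+1)}\varphi$. This factor reflects the constraint $\|f\|_\infty\leqslant L$ and does not affect the rate in $N$. It improves the upper bound in (1), and it cannot be dropped from a lower bound that is uniform in $L$, as one sees by taking $L=N^{-1/2}$ in (3).

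**Remark 2.** The original proof of the upper bound uses a special biorthogonal wavelet basis, Besov embeddings, fourteen lemmas and a proposition. Reynaud-Bouret *et al.* (2011) extended the wavelet approach to Besov classes for $p=2$.

The work closest to ours is Goldenshluger and Lepski (2014), which treats the much wider scale of anisotropic Nikol'skii classes on $\mathbb R^d$. We take two ideas from it: integrating a pointwise bound over level sets, and controlling small errors through the $L_1$ norm of the estimator. That proof requires a doubly indexed family of auxiliary estimators and moment bounds for remainders integrated over the whole space. For Hölder classes it covers $1<p<\infty$, with a tuning that depends on $p$ and an extra factor $(\ln N)^{1/p}$ when $p\leqslant q$.

The idea of our upper bound is as follows. Where the density has height $y$, a kernel estimator has error about $Lh^s+\sqrt{y/(Th)}$, with $T=N/\ln N$. For the best $h$ this is $(\varepsilon y)^{1/q}$, where $\varepsilon=L^{1/s}/T$; see Patschkowski and Rohde (2016) for such height-dependent rates. So the $q$th power of the error should behave like $\varepsilon f$, whose integral is $\varepsilon$ whatever the tails of $f$. We make this precise in Lemma 4. It is then enough to consider $p=1$, $q$ and $\infty$, since Hölder's inequality supplies both branches of the rate. Probability enters only through one bound on the empirical measure of intervals.

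Section 2 states the lower bound, and Section 3 describes the estimator and states the upper bound. Section 4 contains the proofs, which rely on none of the cited papers. Our estimator differs from the wavelet estimator of the 2004 paper, and we do not discuss that paper's separate results on linear estimators.

## 2. Lower bound for the minimax risk

**Theorem 1.** *Let $T=N$ if $1\leqslant p<\infty$ and $T=N/\ln N$ if $p=\infty$, and suppose that $LT\geqslant1$. There is $c=c(s)>0$ such that every estimator $\hat f$ satisfies*

$$\sup_{f\in\mathcal F(s,L)}\mathrm E_f\|\hat f-f\|_p\geqslant c\,\rho_p(T).$$

**Remark 3.** As in Ibragimov and Khas'minskij (1981) and Juditsky and Lambert-Lacroix (2004), the test densities are plateaus carrying small bumps. The second-moment method is standard (Tsybakov 2009, Chapter 2). Counting neighbours instead of extracting a separated subfamily is in the spirit of Duchi and Wainwright (2013).

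## 3. Adaptive estimator

Fix an integer $m\geqslant1$, the largest regularity to which we adapt, and let $T=N/\ln N$. Write $\mu$ for the law of $X_1$ and $\mu_N$ for the empirical measure. For a probability measure $\nu$ and $h>0$, define

$$K_h\nu(x)=\frac1h\sum_{i=1}^m\frac{(-1)^{i-1}}{i}\binom mi\nu[x,x+ih],\qquad \sigma_h\nu(x)=\frac1h\left(\sqrt{\frac{\nu[x,x+mh]}{T}}+\frac1T\right).$$

Thus $K_h\mu_N$ is a kernel estimator, and $\sigma_h\mu_N$ measures its random error. To project a number onto a closed interval is to replace it by the nearest point of that interval.

**Algorithm 1.**

1. *For each $x$, start from the value $0$. For $h=1,\frac12,\frac14,\dots,2^{-\lceil2\log_2N\rceil}$, in this order, project the current value onto*
$$J_h(x)=\big\{z:\ |z-K_h\mu_N(x)|\leqslant2^{m+4}\sigma_h\mu_N(x)\big\}.$$
*Then project it onto $[0,N]$ and call the result $g(x)$.*

2. *Take the smallest $\lambda\geqslant0$ such that $\int(g-\lambda)_+\leqslant2$, and set $\hat f_N=(g-\lambda)_+$.*

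The function $g$ is bounded and jointly measurable in $x$ and the sample. It vanishes unless $[x,x+m]$ contains an observation. Hence it is integrable and $\lambda$ is well defined.

**Theorem 2.** *There is $C=C(m)$ such that, for all $0<s\leqslant m$, $1\leqslant p\leqslant\infty$ and $N^{-1}\ln N\leqslant L\leqslant N$,*

$$\sup_{f\in\mathcal F(s,L)}\big[\mathrm E_f\|\hat f_N-f\|_p^2\big]^{1/2}\leqslant C\rho_p(N/\ln N).$$

Theorems 1 and 2, with $m=\lceil s\rceil$, give (3). Since $\rho_p\leqslant\varphi$, the estimator $\hat f_N$ meets every bound in Theorem 4 of Juditsky and Lambert-Lacroix (2004), without the additional factor $\ln N$ that appears there at $p=q$.

**Remark 4.** Step 1 is a variant of local bandwidth selection (Lepski *et al.* 1997), and in particular of the intersection of confidence intervals (Goldenshluger and Nemirovski 1997). Updating one estimate across scales also recalls the stagewise aggregation of Belomestny and Spokoiny (2007). By projecting from coarse scales to fine ones, we avoid having to select a bandwidth and compare it with an ideal one. The kernel and the shape of $\sigma_h$ follow Goldenshluger and Lepski (2014). Step 2 is a known device for correcting the mass of a density estimator (Gajek 1986; Glad *et al.* 2003). Here it takes care of the tails.

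## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s$ in Section 4.1 and only on $m$ in Section 4.2. In both theorems $T\geqslant1$ and $LT\geqslant1$, so that

$$1/T\leqslant\tau\leqslant B.\tag{4}$$

### 4.1. Proof of Theorem 1

*Parameters.* Let $y=\tau$ if $p\leqslant q$ and $y=B$ otherwise. Up to a constant, this will be the height of the plateau. Put $\eta=(\tau/y)^{(s+1)/(2s+1)}\leqslant1$ and $u=T\eta^2$. By (2) and (4),

$$\rho_p(T)=\eta\,y^{1-1/p},\qquad y^{s+1}\eta\,u^s=L,\qquad u^{2s+1}=T\,(L/y^{s+1})^2\geqslant T.\tag{5}$$

Let $\kappa=\max(2^{12},\lceil16s+8\rceil)$. We use $M=\kappa\lceil u\rceil\leqslant2\kappa u$ sites, divided into $n$ blocks of $r$ sites each, where

$$(n,r)=(\lceil u\rceil,\kappa)\quad\text{if }p<\infty,\qquad (n,r)=(1,M)\quad\text{if }p=\infty .$$

In both cases

$$\frac{N\eta^2}{M}\leqslant\frac{N}{\kappa T}\leqslant\frac{\ln r}{4}.\tag{6}$$

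For $p<\infty$ this holds because $T=N$. For $p=\infty$ it holds because $N/T=\ln N$ and $r\geqslant T^{1/(2s+1)}\geqslant N^{1/(4s+2)}$.

*Test densities.* Fix a smooth, compactly supported density $w$ equal to $\frac12$ on $[0,1]$. Fix also a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|_\infty=\frac12$. Let $\Theta$ consist of the $r^n$ sets $\theta\subset\{0,\dots,M-1\}$ that contain exactly one site from each block. With $a=c_1y$ and $0<c_1\leqslant1$, define the densities

$$f_0(x)=a\,w(ax),\qquad f_\theta(x)=f_0(x)+a\eta\sum_{i\in\theta}\psi(aMx-i).$$

The bumps have disjoint supports, so $[\sum_{i\in\theta}\psi(\cdot-i)]_s\leqslant2\|\psi^{(k)}\|_\infty+\|\psi^{(k+1)}\|_\infty$. By scaling, (5) and $y\leqslant B$,

$$[f_\theta]_s+\|f_\theta\|_\infty\leqslant Ca^{s+1}(1+\eta M^s)+Ca\leqslant Cc_1L .$$

We choose $c_1=c_1(s)$ so that every $f_\theta$ belongs to $\mathcal F(s,L)$.

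If $\theta$ and $\theta'$ differ in more than $n/2$ blocks, then $f_\theta-f_{\theta'}$ consists of at least $n$ disjoint bumps. Hence

$$\|f_\theta-f_{\theta'}\|_p\geqslant2\Delta,\qquad \Delta:=\tfrac12\,\eta\,a^{1-1/p}r^{-1/p}\|\psi\|_p\geqslant c\,\rho_p(T),\tag{7}$$

where we used $r^{-1/p}\geqslant1/\kappa$ and $\|\psi\|_p\geqslant\|\psi\|_1$.

Let $\mathrm P_0$ and $\mathrm P_\theta$ be the laws of the sample under $f_0$ and $f_\theta$. By (6),

$$\mathrm E_0\left(\frac{\mathrm{dP}_\theta}{\mathrm{dP}_0}\right)^2=\left(1+\frac{2n\eta^2\|\psi\|_2^2}{M}\right)^N\leqslant\exp\left(\frac{nN\eta^2}{M}\right)\leqslant r^{n/4}.\tag{8}$$

*Counting.* Let $A_\theta=\{\|\hat f-f_\theta\|_p<\Delta\}$. If $A_\theta$ and $A_{\theta'}$ both occur, then $\theta$ and $\theta'$ differ in at most $n/2$ blocks, by (7). So at most $2^nr^{n/2}$ of these $r^n$ events occur simultaneously, and some $\theta$ has $\mathrm P_0(A_\theta)\leqslant2^nr^{-n/2}$. For this $\theta$, the Cauchy–Schwarz inequality and (8) give

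$$\mathrm P_\theta(A_\theta)^2\leqslant(2r^{-1/4})^n\leqslant\tfrac14 .$$

Therefore $\mathrm E_\theta\|\hat f-f_\theta\|_p\geqslant\Delta/2$. □

### 4.2. Proof of Theorem 2

Fix $f\in\mathcal F(s,L)$. The first two lemmas are standard, and we include their proofs. Lemma 1 is a relative deviation inequality of Vapnik–Chervonenkis type (see Anthony and Shawe-Taylor 1993, and Portier 2026 for an application to kernel estimators on $\mathbb R$). Square-root bounds for binomial tails go back to Okamoto (1958).

**Lemma 1.** *On an event $\Omega$ of probability at least $1-2N^{-4}$, every interval $I$ satisfies*

$$\big|\sqrt{\mu_N(I)}-\sqrt{\mu(I)}\big|\leqslant4/\sqrt T .$$

**Proof.** Let $S$ be binomial with mean $b>0$, let $v>0$, and put $z=\sqrt{v/b}$. Since $-\ln z\leqslant1/z-1$,

$$\mathrm Ez^{S-v}\leqslant\exp\big(b(z-1)+v(1/z-1)\big)=\exp\big(-(\sqrt v-\sqrt b)^2\big).$$

By Markov's inequality, this bounds $\mathrm P(S\geqslant v)$ if $v\geqslant b$, and $\mathrm P(S\leqslant v)$ if $v\leqslant b$. Thus $\mathrm P(|\sqrt S-\sqrt b|>t)\leqslant2\exp(-t^2)$.

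Cut $\mathbb R$ into $N$ consecutive cells of $\mu$-measure $1/N$. Apply the last bound, with $t=\sqrt{6\ln N}$, to the number of observations in each union of consecutive cells. There are at most $N^2$ such unions, so the total probability of failure is at most $2N^{-4}$. Any interval $I$ lies between two such unions, the smaller possibly empty, that differ by at most two cells. Hence, if no failure occurs,

$$\big|\sqrt{N\mu_N(I)}-\sqrt{N\mu(I)}\big|\leqslant t+\sqrt2\leqslant4\sqrt{\ln N}.\qquad\square$$

**Lemma 2.** *We have $\|f\|_\infty\leqslant CB$ and, for all $x\in\mathbb R$ and $h>0$,*

$$|K_h\mu(x)-f(x)|\leqslant C_0Lh^s,\tag{9}$$

$$\mu[x,x+mh]\leqslant Ch\Big(Lh^s+\max_{1\leqslant i\leqslant m}f(x+ih)\Big),\tag{10}$$

*where $C_0=(2m)^m$.*

**Proof.** Let $Q$ be the Taylor polynomial of $f$ at $x$ of degree $k<m$. Then $|f-Q|\leqslant m^mLh^s$ on $[x,x+mh]$. In the identity

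$$f(x)-K_h\mu(x)=\frac1h\int_0^h\sum_{i=0}^m(-1)^i\binom mi f(x+iv)\,\mathrm dv,$$

the integrand is an $m$th difference, so we may replace $f$ by $f-Q$. This proves (9). By Lagrange interpolation, $|Q|\leqslant C\max_{1\leqslant i\leqslant m}|Q(x+ih)|$ on $[x,x+mh]$, which proves (10). Finally, (9) gives $f\leqslant2^m/h+C_0Lh^s$. Taking $h=L^{-1/(s+1)}$ and recalling that $f\leqslant L$, we get $f\leqslant CB$. □

**Lemma 3.** *On $\Omega$, for all $x\in\mathbb R$ and $N^{-2}\leqslant h\leqslant1$,*

$$|g(x)-f(x)|\leqslant C\big(Lh^s+\sigma_h\mu(x)\big).$$

**Proof.** Rounding $h$ down to a power of two at most doubles $\sigma_h\mu(x)$. We may therefore assume that $h$ is one of the bandwidths of the algorithm.

By Lemma 1, $|\mu_N(I)-\mu(I)|\leqslant16\big(\sqrt{\mu_N(I)/T}+1/T\big)$ for every interval $I$. Hence $K_h\mu(x)\in J_h(x)$ for every bandwidth. The same lemma gives $\sigma_h\mu_N\leqslant5\sigma_h\mu$. So, by (9), just after the projection onto $J_h(x)$ the current value is within $C_0Lh^s+C\sigma_h\mu(x)$ of $f(x)$.

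Every later interval contains a point $z$ with $|z-f(x)|\leqslant C_0Lh^s$. For $J_{h'}(x)$ with $h'<h$, take $z=K_{h'}\mu(x)$; for $[0,N]$, take $z=f(x)$. The projection of a number onto an interval containing $z$ lies between that number and $z$. Thus every later step preserves the bound. □

The next lemma is the main step. Put $\varepsilon=\tau^{q-1}=L^{1/s}/T$.

**Lemma 4.** *There is $C_1=C_1(m)\geqslant1$ such that, on $\Omega$, the function $\delta=|g-f|/C_1$ satisfies*

$$\int_{\{\delta>\tau\}}\delta^q\leqslant m\varepsilon,\qquad \|\delta\|_\infty^q\leqslant C\varepsilon B .$$

**Proof.** Given $\tau\leqslant t\leqslant L$, define $h$ and $y$ by $Lh^s=t$ and $\varepsilon y=t^q$. Then

$$N^{-2}\leqslant(LT)^{-1/(s+1)}\leqslant h\leqslant1,\qquad y\geqslant t,\qquad \frac1{Th}=\frac{t^2}{y}\leqslant t .$$

Suppose that $f(x+ih)\leqslant y$ for $i=1,\dots,m$. By (10), $\mu[x,x+mh]\leqslant Chy$, so

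$$\sigma_h\mu(x)\leqslant C\sqrt{\frac{y}{Th}}+\frac1{Th}\leqslant Ct .$$

Lemma 3 now gives $|g(x)-f(x)|\leqslant C_1t$ for a suitable $C_1$. In other words,

$$\{\delta>t\}\subset\bigcup_{i=1}^m\{x:\ \varepsilon f(x+ih)>t^q\}.\tag{11}$$

For $t=L$ the right-hand side is empty, since $f\leqslant L\leqslant y$. Hence $\delta\leqslant L$, and (11) holds for all $t\geqslant\tau$.

For $v>0$, apply (11) with $t^q=\max(v,\tau^q)$. Since Lebesgue measure is translation invariant,

$$\operatorname{mes}\{\delta>\tau,\ \delta^q>v\}\leqslant m\operatorname{mes}\{\varepsilon f>v\}.$$

Integrating over $v$ and using $\int f=1$ proves the first claim. The inclusion (11) also gives $\delta^q\leqslant\max(\tau^q,\varepsilon\|f\|_\infty)$. This proves the second claim, because $\tau^q=\varepsilon\tau\leqslant\varepsilon B$ and $\|f\|_\infty\leqslant CB$. □

We can now finish the proof. Let $D=|\hat f_N-f|$. For every sample, $\|D\|_1\leqslant3$ and $\|D\|_\infty\leqslant N$.

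Suppose that $\Omega$ occurs. We first check that Step 2 changes $g$ by at most $C\tau$. Let $t=mC_1\tau$. Since $g\leqslant f+C_1\delta$ and $q>2$, Lemma 4 gives

$$\int(g-C_1t)_+\leqslant1+C_1\int_{\{\delta>t\}}\delta\leqslant1+C_1t^{1-q}m\varepsilon=1+mC_1(\tau/t)^{q-1}\leqslant2 .$$

Hence $\lambda\leqslant C_1t$, and

$$D\leqslant C_1\delta+\lambda\leqslant C_2\max(\delta,\tau),\qquad C_2=C_1+mC_1^2 .$$

Integrating separately over $\{\delta>\tau\}$ and its complement, we obtain

$$\int D^q\leqslant C_2^q\,m\varepsilon+(C_2\tau)^{q-1}\|D\|_1\leqslant(m+3)C_2^q\,\varepsilon .$$

Together with the second bound of Lemma 4, this shows that on $\Omega$

$$\|D\|_1\leqslant3,\qquad \|D\|_q\leqslant C\varepsilon^{1/q},\qquad \|D\|_\infty\leqslant C(\varepsilon B)^{1/q}.$$

These are the bounds $\|D\|_p\leqslant C\rho_p(T)$ for $p=1$, $q$ and $\infty$. By (2), $\ln\rho_p(T)$ is affine in $1/p$ on each of the ranges $1\leqslant p\leqslant q$ and $q\leqslant p\leqslant\infty$. Hölder's inequality therefore extends the bound to every $p$.

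Outside $\Omega$ we use $\|D\|_p\leqslant\max(\|D\|_1,\|D\|_\infty)\leqslant N$. Consequently

$$\mathrm E_f\|D\|_p^2\leqslant C\rho_p(T)^2+2N^{-2}.$$

By (4), $\rho_p(T)\geqslant\tau^{1-1/p}\geqslant1/N$, so the last term is absorbed by the first. □

## References

Anthony, M. and Shawe-Taylor, J. (1993) A result of Vapnik with applications. *Discrete Appl. Math.*, **47**, 207–217.

Belomestny, D. and Spokoiny, V. (2007) Spatial aggregation of local likelihood estimates with applications to classification. *Ann. Statist.*, **35**, 2287–2311.

Duchi, J. and Wainwright, M. (2013) Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Gajek, L. (1986) On improving density estimators which are not bona fide functions. *Ann. Statist.*, **14**, 1612–1618.

Glad, I., Hjort, N. and Ushakov, N. (2003) Correction of density estimators that are not densities. *Scand. J. Statist.*, **30**, 415–427.

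Goldenshluger, A. and Lepski, O. (2014) On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, **159**, 479–543. arXiv:1210.1715.

Goldenshluger, A. and Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

Ibragimov, I. and Khas'minskij, R. (1981) *Statistical Estimation. Asymptotic Theory.* Berlin: Springer-Verlag.

Juditsky, A. and Lambert-Lacroix, S. (2004) On minimax density estimation on $\mathbb R$. *Bernoulli*, **10**, 187–220.

Lepski, O., Mammen, E. and Spokoiny, V. (1997) Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

Okamoto, M. (1958) Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, **10**, 29–35.

Patschkowski, T. and Rohde, A. (2016) Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, **44**, 255–287. arXiv:1408.4057.

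Portier, F. (2026) A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011) Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference*, **141**, 115–139. arXiv:0907.1794.

Tsybakov, A. (2009) *Introduction to Nonparametric Estimation.* New York: Springer.
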